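# The Law of the Limit in Asynchronous Vector Consensus at Small Step-Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one randomly chosen agent of a matrix-weighted network updates at a time, the vector on which the agents agree is random. We ask whether it has a density. For two agents with a common scalar weight, this is Erdős's problem on Bernoulli convolutions. We consider strongly connected networks with positive definite weights on which synchronous updating reaches consensus for small step-sizes. If the graph is not complete, or if the network is undirected with at least three agents, we prove that the consensus vector has a density on an explicit affine subspace for *every* sufficiently small step-size $\tau$. If the graph contains a certain pattern of one-way links, the density has at least $c/\tau$ continuous derivatives, and for scalar states this order is exact. The pattern is present whenever there are at least four agents and no two-way link. No arithmetic condition is placed on the weights or on $\tau$. On each complete graph we give weights for which a coordinate of the limit is a (biased) Bernoulli convolution, a case that we leave open.

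## I. Introduction

Sensor networks and robot teams often have to agree on a vector of coupled quantities. Matrix edge weights model the coupling, and asynchronous updates remove the need for a common clock. Rao and Vyavahare [1] combined the two in a model where a single random agent moves at each step. Such a step does not preserve the average of the states. Their Example 5 shows two runs, with identical weights and initial states, that end at different vectors.

The output of the protocol is therefore a probability law. It is generated by discrete choices whose effects decay geometrically, so it could well be carried by a set of measure zero. We ask whether this law has a density, and how smooth the density is.

### A. Related Work

Matrix-weighted consensus was developed in [2], and a randomized pairwise version in [3]. For scalar weights, the mean and variance of a random consensus value are studied in [4], [5]. We know of no earlier result on the regularity of the limit in the model of [1].

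For two agents with unit weights, the limit is an affine image of the Bernoulli convolution $\sum_t\pm(1-\tau)^t$. This law is singular for some parameters [6] and has a density for almost every $\tau<1/2$ [7]. Explicit criteria for a density use arithmetic properties of the parameter [8], [9], as does the recent classification in [10]. To our knowledge, it is still undecided whether there is a density for all small $\tau$.

In noncommutative settings, Bourgain [11] obtained smooth stationary measures from a spectral gap at high frequencies, for specially constructed generators with algebraic entries. Lindenstrauss and Varjú [12] obtained them for similarities whose rotation parts have a spectral gap. We follow their way of passing from a gap to smoothness. Our maps, however, are not similarities, and their entries are arbitrary real numbers.

We borrow three further ideas. The first is that spreading of frequency directions produces densities. It goes back to Tsujii [13] and appears for conservative and nearly conservative random maps in [14], [15]. Here the loss of volume cannot be treated as negligible, so we compare with a mollified copy of the unknown law. The second is the Solovay–Kitaev method of approximation by commutators [16]. The third is the argument of Burger [17] and Shalom [18] for relative property (T), which we adapt in Lemma 9.

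### B. Main contributions

The following results concern strongly connected networks with positive definite weights and a stable Laplacian (Definition 1).

1. For every small step-size, the consensus vector has a density on an explicit affine subspace, provided that some $2\times2$ principal block submatrix of the Laplacian is invertible (Theorem 1). This covers all graphs that are not complete. It also covers all undirected networks, and all scalar networks, with at least three agents.
2. If the graph has a *valve* (Definition 3), the characteristic function decays like $|\xi|^{-c/\tau}$ on that subspace, so the number of continuous derivatives is at least of order $1/\tau$ (Theorem 2). For scalar states, no larger order is possible (Proposition 1).

Section II sets up the model, and Section III collects results on products of update matrices. Sections IV and V prove the two theorems. Section VI gives examples that explain the hypotheses, and Section VII concludes. Three longer proofs are in the appendices.

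### C. Notations

We write $i\to j$ when agent $i$ listens to agent $j$. A product of sets of matrices denotes the linear span of the products. The distance from $y$ to the nearest integer is $\|y\|_{\mathbb T}$, and $\hat\nu(\xi)=\int e^{-\mathrm i\langle\xi,x\rangle}d\nu(x)$. Norms of functions are $L^2$ norms unless marked otherwise.

The positive constants $c,K$, and those in $O(\cdot)$, may depend on the network and on fixed exponents, but not on $\tau$. Constants written $K_\tau$ may depend on $\tau$. "For small $\tau$" means for every $\tau$ in some interval $(0,\tau_0)$.

## II. System Model

### A. Asynchronous update model

Let $G=(V,E,\mathcal W)$ be a strongly connected directed network without loops on $V=\{1,\dots,n\}$, with $n\ge2$. Each edge $i\to j$ carries a symmetric positive definite matrix $W_{ij}\in\mathbb R^{d\times d}$, and $W_{ij}=0$ for non-edges. The network is *undirected* if $W_{ij}=W_{ji}$ for all $i,j$.

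The agents $i_0,i_1,\dots$ are chosen independently and uniformly. At time $t$ only $i=i_t$ moves:
$$X_i(t+1)=X_i(t)+\tau\sum_jW_{ij}\big(X_j(t)-X_i(t)\big).\tag{1}$$

The Laplacian $L$ has blocks $L_{ii}=D_i=\sum_jW_{ij}$ and $L_{ij}=-W_{ij}$. Let $\mathbf E_i\in\mathbb R^{nd\times d}$ be the $i$th block column of the identity, and put
$$\ell_i=\mathbf E_i^TL,\quad A_i=\mathbf E_i\ell_i,\quad U_i=I-\tau A_i,\quad J=\mathbf 1_n\otimes I_d .$$
Then $X(t+1)=U_{i_t}X(t)$ and $\ell_iJ=0$. Moreover $\ell_i\mathbf E_j=L_{ij}$, which is either zero or invertible.

**Definition 1.** The network is *stable* if $0$ is an eigenvalue of $L$ of algebraic multiplicity $d$ and all other eigenvalues have positive real part.

Equivalently, the synchronous iteration $I-\tau L$ reaches consensus for small $\tau$. **We assume stability from now on.** Theorem 1 of [1] asserts convergence without such a condition, but Example 2 shows that this fails on directed graphs. We use no result of [1].

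**Remark 1.** Stability is automatic for $d=1$ and for undirected networks. It is also automatic on a directed ring. There, along $\dot X=-LX$, the function $\sum_iX_i^TW_{i,i+1}^{-1}X_i$ has derivative $-\sum_i|X_{i+1}-X_i|^2$.

**Definition 2.** The network is *nondegenerate* if $\begin{bmatrix}L_{aa}&L_{ak}\\L_{ka}&L_{kk}\end{bmatrix}$ is invertible for some agents $a\ne k$.

**Remark 2.** This holds if $G$ is not complete, because a missing edge makes the matrix block triangular. It holds for undirected networks with $n\ge3$, where the matrix is positive definite. It holds for $d=1$ and $n\ge3$, where $D_aD_k>W_{ak}W_{ka}$.

### B. The consensus vector

Let $\Pi\in\mathbb R^{d\times nd}$ satisfy $\Pi L=0$ and $\Pi J=I_d$. The matrix $J\Pi$ is a spectral projection of $L$, hence a polynomial in $L$. Let $\mathcal B$ be the span of all nonempty products of the $A_i$, and set
$$\mathcal V=\Pi\mathcal B\cong\mathbb R^q,\qquad \mathcal K=\mathcal VX(0)\subseteq\mathbb R^d .$$
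Neither space depends on $\tau$.

The invertible matrices in $I+\mathcal B$ form a group, which acts affinely on $\mathcal V$ by
$$x\cdot g=(\Pi+x)g-\Pi .$$
For $v\in\mathcal V$, the matrix $I+Jv$ belongs to this group and acts as translation by $v$.

Put $U_0=I$. Let $T_i$ be the push-forward of measures, or of densities, under $x\mapsto x\cdot U_i$, and let $T=\frac1{n+1}\sum_{i=0}^nT_i$.

**Lemma 1.** *For small $\tau$ there is a random $x^*\in\mathcal V$, with $\mathbb E|x^*|^2=O(\tau)$, such that all agents converge almost surely to*
$$X^*=\Pi X(0)+x^*X(0).$$
*The law $\nu$ of $x^*$ satisfies $T\nu=\nu$. For every probability measure $\nu'$ on $\mathcal V$ we have $T^t\nu'\to\nu$ weakly, with bounded second moments if $\nu'$ has a finite one.*

*Proof.* Put $\Delta=I-J\Pi$ and $M_t=U_{i_{t-1}}\cdots U_{i_0}$. By stability, $\ker\Pi$ has an inner product with $\langle Ly,y\rangle\ge c|y|^2$. Hence $\frac1n\sum_{i\ge1}|\Delta U_iy|^2\le(1-c\tau)|y|^2$ on $\ker\Pi$. Since $\Delta U_i=\Delta U_i\Delta$, we get $\mathbb E\|\Delta M_t\|^2\le K(1-c\tau)^t$.

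The sequence $\Pi M_t$ lies in $\Pi+\mathcal V$, and it is a martingale because $\Pi L=0$. Its increments are $-\tau\Pi A_{i_t}\Delta M_t$. It therefore converges almost surely and in mean square to some $\Pi+x^*$ with $\mathbb E|x^*|^2=O(\tau)$, and $M_t\to J(\Pi+x^*)$.

Conditioning on $i_0$ gives $T\nu=\nu$. Every $x\in\mathcal V$ satisfies $x=x\Delta$, so $x\cdot M_t\to x^*$ in mean square. The last claim follows, since including $U_0$ only inserts idle steps. ∎

By a *density of $X^*$* we mean a density with respect to Lebesgue measure on $\Pi X(0)+\mathcal K$. If $\mathcal K=0$, then $X^*$ is deterministic and such statements are trivial.

**Remark 3.** Suppose that, for some $i$, the products $L_{ij_1}L_{j_1j_2}\cdots L_{j_si}$ have no common invariant subspace other than $0$ and $\mathbb R^d$. Then $\mathcal K=\mathbb R^d$ unless the agents already agree.

Indeed, $\mathcal BX(0)=\sum_j\mathbf E_j\mathcal K_j$, where $\mathcal K_j=\ell_j(\mathbb RI+\mathcal B)X(0)$. These spaces are not all zero, and $L_{jj'}\mathcal K_{j'}\subseteq\mathcal K_j$. By strong connectivity and the hypothesis, all of them equal $\mathbb R^d$.

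**Remark 4.** If a stable network only has a spanning tree, $X^*$ is determined by its root component, and our results apply to that component. A structurally balanced signed network reduces to the present model by changing the sign of the states in one cluster.

## III. Products of Update Matrices

A *word of length $l$* is a product of $l$ matrices $U_i^{\pm1}$. Let $\mathfrak g\subseteq\mathcal B$ be the Lie algebra generated by all powers $A_i^s$ with $s\ge1$. It contains the idempotents $P_i=\mathbf E_iD_i^{-1}\ell_i$. The first lemma shows that it also contains all translations.

**Lemma 2.** *Let $G$ be nondegenerate, with $a,k$ as in Definition 2. Then $\mathfrak g$ contains a matrix*
$$Y_0=(I-P_k)\mathbf E_aS\ell_k\quad\text{with $S$ invertible.}$$
*For any such $Y_0$, the ideal $\mathfrak h$ of $\mathfrak g$ generated by $Y_0$ is spanned by matrices of square zero, and*
$$J\mathcal V\subseteq\mathfrak h,\qquad \mathcal V\mathfrak h=\mathcal V.$$

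The proof is in Appendix A. Next, small elements of $\exp\mathfrak h$ can be approximated very accurately by short words.

**Lemma 3.** *In the setting of Lemma 2 there is $b\ge1$ with the following property. For every $N$, for small $\tau$, and for every $Y\in\mathfrak h$ with $\|Y\|\le\tau^b$, some word $w$ of length at most $\tau^{-1/4}$ satisfies $\|w-e^Y\|\le\tau^N$.*

The proof is in Appendix B. It is important that $b$ does not depend on $N$.

Let $\pi$ be the unitary representation on $L^2(\mathcal V)$ given by
$$\pi(g)f(x)=|\det\nolimits_{\mathcal V}g|^{1/2}f(x\cdot g),$$
and put $\delta(f)=\max_i\|\pi(U_i)f-f\|$. A word of length $l$ moves $f$ by at most $l\,\delta(f)$.

For a bounded interval $\mathcal I$, let $f_{\mathcal I}$ be the function with Fourier transform $\hat\nu(\xi)\mathbf 1\{\log|\xi|\in\mathcal I\}$. Choose $\kappa$ so that the action of each $U_i^{\pm1}$ on frequencies changes $\log|\xi|$ by at most $\kappa\tau$. Let $\mathcal I^+$ be $\mathcal I$ extended by $\kappa\tau$ at both ends.

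**Lemma 4.** *(a) For small $\tau$,*
$$\|f_{\mathcal I}\|^2\le(1+K\tau)\|f_{\mathcal I^+}\|^2-(n+1)^{-2}\delta(f_{\mathcal I^+})^2.$$
*(b) If $\hat f$ vanishes on $\{|\xi|<R\}$, then $\|\pi(I+Jv)f-f\|\ge\|f\|$ for some $v\in\mathcal V$ with $|v|\le K/R$.*

*Proof.* (a) Since $T\nu=\nu$, the transforms of $f_{\mathcal I}$ and $Tf_{\mathcal I^+}$ agree where $\log|\xi|\in\mathcal I$. Also $T_i=(1+O(\tau))\pi(U_i)^{-1}$. For vectors $y_0,\dots,y_n$ of equal norm,
$$\Big\|\tfrac1{n+1}\sum_iy_i\Big\|^2=\|y_0\|^2-(n+1)^{-2}\sum_{i<j}\|y_i-y_j\|^2 .$$
Apply this to $y_i=\pi(U_i)^{-1}f_{\mathcal I^+}$.

(b) If $K$ is large and $|\xi|\ge R$, the mean of $2-2\cos\langle\xi,v\rangle$ over $|v|\le K/R$ is at least $1$. Now use Plancherel's theorem. ∎

## IV. Existence of a Density

We first construct a smooth function that is stationary up to an arbitrarily high power of $\tau$.

**Lemma 5.** *Let $G$ be nondegenerate and put $b_1=(b+1)(q+2)+1$. For every $N\ge2b_1$ and small $\tau$, there is a smooth $\omega:\mathcal V\to[\tau^N,\tau^{-b_1}]$ with*
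$$|\nabla\omega|\le\tau^{-b_1},\qquad \nu(\omega\le\tau)=O(\tau),\qquad \int\log\frac{T\omega}{\omega}\,d\nu\le K\tau^{N/(4q)}.$$

*Proof.* Fix a large $N'$ and put $\mathcal I_0=[(b+1)\log\frac1\tau,\,(N+1)\log\frac1\tau]$. Let $f=f_{\mathcal I}$, where $\mathcal I$ lies in the $1$-neighborhood of $\mathcal I_0$.

Lemma 4(b) gives a translation by $v=O(\tau^{b+1})$ that moves $f$ by at least $\|f\|$. By Lemmas 2 and 3, a word of length at most $\tau^{-1/4}$ approximates $I+Jv$ to any prescribed power of $\tau$. The transform $\hat f$ is a bounded $1$-Lipschitz function cut off to an annulus of radius $O(\tau^{-N-1})$. Thus $\|\pi(g)f-f\|\le\tau^{-K}\|g-I\|^{1/2}$ for $g$ near $I$. Choosing the word accurately enough, we obtain
$$\|f\|\le\tau^{-1/4}\delta(f)+\tau^{N'}.$$

As long as $\mathcal I^+$ lies in the same neighborhood, Lemma 4(a) now gives
$$\|f_{\mathcal I}\|^2\le(1-c\sqrt\tau)\|f_{\mathcal I^+}\|^2+\tau^{2N'+1/2}.$$
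Iterate $\lfloor1/(\kappa\tau)\rfloor$ times from $\mathcal I_0$, and bound the last term using $|\hat\nu|\le1$. This yields $\|f_{\mathcal I_0}\|=O(\tau^{N'})$. For $N'$ large, the Cauchy–Schwarz inequality gives
$$\int_{|\xi|\le\tau^{-N-1}}(1+|\xi|^2)|\hat\nu(\xi)|\,d\xi=O(\tau^{1-b_1}).\tag{2}$$

Let $\omega_0$ be the convolution of $\nu$ with the centered Gaussian of covariance $\tau^{2N}I$, and put $\omega=\omega_0+\tau^N$. Frequencies beyond $\tau^{-N-1}$ contribute less than any power of $\tau$. So (2) gives the bounds on $\omega$ and $\nabla\omega$.

Since $T\nu=\nu$, the function $T\omega_0-\omega_0$ is the average over $i$ of $T_i\nu$ convolved with a difference of two Gaussians. Each difference has transform $O(\tau^{2N}|\xi|^2e^{-\tau^{2N}|\xi|^2/4})$. Using (2) and $T1=1+O(\tau)$, we get $|T\omega-\omega|\le\tau^N$.

Let $\gamma\ge\tau^{N/2}$ and $R\ge1$. If $\omega(x)\le\gamma$, then $\omega_0\le2\gamma$ within distance $\tau^N$ of $x$. The Gaussian gives a fixed positive mass to the ball of radius $\tau^N$. Together with Chebyshev's inequality, this shows
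$$\nu(\omega\le\gamma)\le KR^q\gamma+K\tau R^{-2}.$$
The choice $(\gamma,R)=(\tau,1)$ proves the second claim. The choice $(\tau^{N/2},\tau^{-N/(4q)})$ proves the third, because
$$\log(T\omega/\omega)\le\tau^N/\omega\le\tau^{N/2}+\mathbf 1\{\omega\le\tau^{N/2}\}.\qquad∎$$

Let $\rho_0$ be the standard Gaussian density on $\mathcal V$, and let $\rho_t=T^t\rho_0$.

**Lemma 6.** *Let $\tau$ be small, and let $\omega$ be continuous and bounded between two positive constants. On $\{0,\dots,n\}\times\mathcal V$, let $\mathcal D_t$ be the relative entropy of the probability density $\frac{T_i\rho_t}{n+1}$ with respect to the probability density $\frac{T_i\omega}{n+1}\cdot\frac{\rho_{t+1}}{T\omega}$. Then*
$$\liminf_t\mathcal D_t\le\int\log\frac{T\omega}\omega\,d\nu .$$
*In particular, $\|T_i\nu-\nu\|_{TV}=O(\sqrt\tau)$.*

*Proof.* The numbers $H_t=\int\rho_t\log(\rho_t/\omega)$ are finite. They are bounded below, because the second moments of $\rho_t$ are bounded. A change of variables gives
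$$\mathcal D_t=H_t-H_{t+1}+\int\rho_{t+1}\log\frac{T\omega}\omega .$$
Average over $t$ and use $\rho_t\to\nu$. For the last claim, take $\omega=1$, so that $\liminf\mathcal D_t=O(\tau)$. Then apply Pinsker's inequality and the lower semicontinuity of total variation. ∎

We also need a classical result. For a function $\beta$ on the sphere $S^{q-1}$, let $\mathrm{Op}(\beta)$ be the Fourier multiplier with symbol $\beta(\xi/|\xi|)$.

**Lemma 7** (Tartar [19], Gérard [20]). *Let $u_t\to0$ weakly in $L^2(\mathbb R^q)$. There are a subsequence and a nonnegative Radon measure $\mu$ on $\mathbb R^q\times S^{q-1}$ such that*
$$\langle\mathrm{Op}(\beta)(\phi u_t),\zeta u_t\rangle\to\int\phi(x)\zeta(x)\beta(\theta)\,d\mu(x,\theta)$$
*for all real $\phi,\zeta\in C_c(\mathbb R^q)$ and all $\beta\in C(S^{q-1})$.*

We can now prove the first main result. If $\nu$ were singular, the functions $\sqrt{\rho_t/\omega}$ would oscillate at higher and higher frequencies. The directions of oscillation would have an almost invariant distribution, and Lemma 2 rules this out.

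**Theorem 1.** *Let $G$ be a strongly connected, stable and nondegenerate network with positive definite edge weights. There is $\tau_0>0$ such that, for every $\tau\in(0,\tau_0)$ and every initial state, the consensus vector of (1) has a density on $\Pi X(0)+\mathcal K$.*

*Proof.* It suffices to show that $\nu$ is absolutely continuous. Its absolutely continuous and singular parts are each fixed by $T$, so by Lemma 1 one of them vanishes. Suppose that $\nu$ is singular.

*Step 1: directions.* Let $Z_1,\dots,Z_h$ be matrices of square zero that span $\mathfrak h$. Include among them $Jv$ for each $v$ in an orthonormal basis of $\mathcal V$.

An affine map with linear part $M$ acts on frequencies by $M^{-T}$, and hence acts on $\mathcal V\times S^{q-1}$. Let $\mathsf Z_j$ be the vector field of the flow $I+sZ_j$ on this space. On frequencies the flow is $\xi\mapsto\xi+sN_j\xi$, with $N_j^2=0$. Since $\mathcal V\mathfrak h=\mathcal V$, we have $\bigcap_j\ker N_j=0$.

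Along the $j$th flow, $|N_j\theta|\to0$. A probability measure on $S^{q-1}$ invariant under this flow is therefore carried by $\ker N_j$. So no probability measure is invariant under all the flows. By the Hahn–Banach theorem, there are smooth functions $\beta_j$ on $S^{q-1}$, independent of $\tau$, with
$$\sum_j\mathsf Z_j\beta_j\ge1.\tag{3}$$

*Step 2: a good ball.* Put $r=\tau^{b_1+2}$ and $\varepsilon=r^{q+4}$. Lemma 3 gives words
$$w_j=I+\varepsilon Z_j+O(\varepsilon^2)$$
of length at most $\tau^{-1/4}$. Take $\omega$ from Lemma 5, with $N$ so large that $\tau^{N/(8q)-1}\le\varepsilon^2$.

Call $x$ *good* if $|x|\le1$ and $\omega(x\cdot w)>\tau$ for every prefix $w$ of every $w_j$, including the empty prefix. By Lemmas 5 and 6, each letter adds $O(\sqrt\tau)$ to the measure of the exceptional set. So the good points have $\nu$-measure $1-O(\tau^{1/4})$.

Hence some good point $x_0$ satisfies $\nu(\Omega_1)\ge cr^q$, where $\Omega_s$ is the ball of radius $sr$ about $x_0$. Every prefix is $I+O(\tau^{3/4})$. The gradient bound therefore gives $\omega(x\cdot w)\ge\tau/2$ for all $x\in\Omega_5$ and all prefixes $w$.

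*Step 3: almost invariance.* Pass to a subsequence on which $\mathcal D_t\le K\tau^{N/(4q)}$. Put $u_t=\sqrt{\rho_t/\omega}$ and $v_t=\sqrt{\rho_{t+1}/T\omega}$. Relative entropy dominates the squared Hellinger distance, so
$$\sum_{i=0}^n\int\omega(x)\,|u_t(x)-v_t(x\cdot U_i)|^2dx\le(n+1)\mathcal D_t .$$

Combine the terms $0$ and $i$. Over the set where $\omega(x)$ and $\omega(x\cdot U_i^{\pm1})$ are both at least $\tau/2$, the integral of $|u_t(x)-u_t(x\cdot U_i^{\pm1})|^2$ is at most $K\mathcal D_t/\tau$. Summing along $w_j$ gives
$$\Big(\int_{\Omega_5}|u_t(x\cdot w_j)-u_t(x)|^2dx\Big)^{1/2}\le K\tau^{-3/4}\mathcal D_t^{1/2}\le\varepsilon^2.\tag{4}$$

*Step 4: the limit measure.* Let $\tilde u_t=u_t\mathbf 1_{\Omega_5}$, so that $\|\tilde u_t\|^2\le2/\tau$. Since $\nu$ is singular, it is carried by open sets $O$ of arbitrarily small volume, and $\int_{O^c}\rho_t\to0$ for each of them. By Cauchy–Schwarz, $\|\tilde u_t\|_{L^1}\to0$. Hence $\tilde u_t\to0$ weakly in $L^2$.

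Let $\mu$ be given by Lemma 7. Its mass is at most $2/\tau$, and its first marginal on $\Omega_4$ is $\nu/\omega$.

Consider a smooth function $\psi(x,\theta)=\phi(x)\beta(\theta)$ with $\phi$ supported in $\Omega_2$. In Lemma 7, take a cutoff $\zeta$ equal to $1$ on $\Omega_2$ and supported in $\Omega_3$. Apply the unitary operator $\pi(w_j)$ to both entries of the inner product. This composes $\phi,\zeta,\beta$ with $w_j$ and replaces $\tilde u_t$ by $\pi(w_j)\tilde u_t$. By (4) and $\det_{\mathcal V}w_j=1+O(\varepsilon^2)$,
$$\Big|\int(\psi\circ w_j-\psi)\,d\mu\Big|\le K\varepsilon^2\tau^{-1}\|\psi\|_\infty .$$
Taylor's formula then gives
$$\Big|\int\mathsf Z_j\psi\,d\mu\Big|\le K\varepsilon\tau^{-1}\|\psi\|_{C^2}.\tag{5}$$

*Step 5: contradiction.* Choose $\phi\ge0$ supported in $\Omega_2$, equal to $1$ on $\Omega_1$, with $\|\phi\|_{C^3}\le Kr^{-3}$. The spatial component $z_j(x)=(\Pi+x)Z_j$ of $\mathsf Z_j$ has zero divergence. By (3),
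$$\phi\le\sum_j\phi\,\mathsf Z_j\beta_j=\sum_j\mathsf Z_j(\phi\beta_j)-\sum_{j,l}\partial_{x_l}\big(z_j^l\,\phi\,\beta_j\big).$$
Each $\partial_{x_l}$ is one of the fields $\mathsf Z_j$. Integrating against $\mu$ and using (5), we obtain
$$c\,r^q\tau^{b_1}\le\int\phi\,d\mu\le K\varepsilon\tau^{-1}r^{-3}=Kr^q\tau^{b_1+1}.$$
This is false for small $\tau$. ∎

Remarks 1 and 2 remove both side conditions in the undirected case.

**Corollary 1.** *On every connected undirected network with at least three agents and positive definite weights, the consensus vector has a density on $\Pi X(0)+\mathcal K$ for all small $\tau$.*

## V. Smoothness in Networks with One-Way Links

One-way links create exact relations among the update matrices. These relations give a much stronger conclusion.

**Definition 3.** A *valve* consists of:

- a directed cycle $a\to c_1\to\dots\to c_{s-1}\to m\to a$, with $s\ge2$, on which $m$ is the only agent that listens to $a$;
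- an agent $k\notin\{a,m\}$, possibly on the cycle, that listens to neither $a$ nor $m$, while $a$ or $m$ listens to $k$.

**Lemma 8.** *A strongly connected graph has a valve in each of the following cases.*

*(a) Some edge lies on no directed cycle of length two or three.*

*(b) There are at least four agents and no two-way link.*

*Proof.* (a) Call the edge $a\to k$ and take a shortest cycle through it.

(b) If (a) fails, every edge lies on a directed triangle. The graph is then not a ring, so some agent $m$ listens to two agents. Name them $a$ and $k$ in such a way that $k\not\to a$, and take a triangle through $m\to a$. ∎

The next lemma is a spectral gap at high frequencies. Its size does not shrink as the $U_i$ approach the identity.

**Lemma 9.** *Let $G$ have a valve. There is $\delta_0>0$, independent of $\tau$, with the following property. For each small $\tau$ there is $R_\tau\ge1$ such that $\delta(f)\ge\delta_0\|f\|$ whenever $\hat f$ vanishes on $\{|\xi|<R_\tau\}$.*

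The proof is in Appendix C.

**Theorem 2.** *Let $G$ be a strongly connected, stable network with positive definite edge weights and a valve. There are $c,\tau_0>0$ such that, for every $\tau\in(0,\tau_0)$,*
$$|\hat\nu(\xi)|\le K_\tau(1+|\xi|)^{-c/\tau}.$$
*For every initial state, the consensus vector of (1) has a density on $\Pi X(0)+\mathcal K$ that is of class $C^r$ for all integers $0\le r<c/\tau-d$.*

*Proof.* By Lemmas 4(a) and 9, $\|f_{\mathcal I}\|^2\le(1-c)\|f_{\mathcal I^+}\|^2$ whenever $\mathcal I^+\subseteq[\log R_\tau,\infty)$.

Take $\mathcal I=[y-1,y+1]$ with $y$ large, and iterate $\lfloor(y-1-\log R_\tau)/(\kappa\tau)\rfloor$ times. The last interval lies in $[0,2y]$, so its function has squared norm at most $Ke^{2qy}$. For small $\tau$ this gives $\|f_{\mathcal I}\|^2\le K_\tau e^{-cy/\tau}$.

Since $\hat\nu$ is $1$-Lipschitz, $|\hat\nu(\xi)|^{q+2}\le K\|f_{\mathcal I}\|^2$ when $|\xi|=e^y$. This proves the decay, after decreasing $c$.

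The map $x\mapsto xX(0)$ is onto $\mathcal K$, so its transpose is injective. The characteristic function of $X^*$ thus decays at the same rate on $\mathcal K$. Fourier inversion completes the proof. ∎

**Corollary 2.** *The conclusion of Theorem 2 holds on a directed ring with at least four agents, for all positive definite weights.*

The order $1/\tau$ in Theorem 2 cannot be improved in general.

**Proposition 1.** *Let $G$ be strongly connected with $d=1$, and suppose that the initial states are not all equal. For small $\tau$, if $X^*$ has a density of class $C^r$, then $r\le K/\tau$.*

*Proof.* Subtract a constant so that $\min_iX_i(0)=X_a(0)=0$. Updates are convex combinations, so $0\le X^*\le\max_iX_i(t)$ for all $t$.

With probability $(1-1/n)^t$, agent $a$ is not chosen in the first $t$ steps. Given this event, the mean of the other states evolves by $I-\tau L'/(n-1)$, where $L'$ is $L$ with row and column $a$ deleted. All eigenvalues of $L'$ have positive real part. By Markov's inequality,
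$$\mathbb P\big(X^*\le K_\tau|X(0)|e^{-c\tau t}\big)\ge\tfrac12(1-1/n)^t .$$
A $C^r$ density that vanishes on $(-\infty,0]$ gives mass $O(y^{r+1})$ to $[0,y]$. Letting $t\to\infty$, we get $(r+1)c\tau\le-\log(1-1/n)$. ∎

## VI. Examples

The first example shows what is lost without nondegeneracy.

**Example 1.** Take the complete graph on $n\ge2$ agents, with $d=n-1$. Let $y_1,\dots,y_n$ be the unit vertices of a centered regular simplex, and put
$$W_{ij}=(n-1)y_jy_j^T+I-y_iy_i^T .$$
These matrices are positive definite, and $y_i^TW_{ij}=-y_j^T$.

On the variables $\alpha_i=\langle y_i,X_i\rangle$, the Laplacian acts as $\mathbf 1\mathbf 1^T$. On the invariant subspace where all $\alpha_i$ vanish,
$$\langle X,LX\rangle=n|X|^2+\sum_{i<j}|X_i-X_j|^2 .$$
So the network is stable. Every update multiplies $\sum_j\alpha_j$ by $1-\tau$, and therefore
$$\langle y_1,X^*\rangle=\alpha_1(0)-\tau\Big(\sum_j\alpha_j(0)\Big)\sum_{t\ge0}(1-\tau)^t\,\mathbf 1\{i_t=1\}.$$

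This is a Bernoulli convolution with bias $1/n$. Extending Theorem 1 to all stable weights on the complete graph would prove that this convolution has a density for all parameters near $1$.

The second example shows that convergence needs a hypothesis beyond a spanning tree.

**Example 2.** Let agents 1 and 2 listen to each other and to agent 3, who listens to nobody. Take
$$W_{12}=\begin{bmatrix}1&-2\\-2&5\end{bmatrix},\qquad W_{13}=\begin{bmatrix}3&-5\\-5&9\end{bmatrix},$$
and obtain $W_{21}$ and $W_{23}$ from these by changing the off-diagonal signs. All four weights are positive definite. Yet the state $X_1=(1,1)^T$, $X_2=(-1,1)^T$, $X_3=0$ is fixed by every update, for every $\tau$.

The last example shows that the step-size must be restricted.

**Example 3.** On a directed ring, take $d=n$, identity weights, and the standard basis vectors as initial states. For $\tau<1$, the vector $X^*$ lies in the probability simplex. For every $t$, its law is carried by $n^t$ affine images of the simplex, each of relative volume $(1-\tau)^t$. The law is thus singular when $1-1/n<\tau<1$.

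## VII. Conclusion

On a strongly connected, stable network with positive definite weights, the random limit of asynchronous consensus has a density on an explicit affine subspace for every small step-size. The only possible exceptions are degenerate weights on complete graphs, which include the classical Bernoulli convolutions. When the graph has a valve, the number of continuous derivatives is at least of order $1/\tau$.

We have not estimated $\tau_0$. We have also not proved smoothness without a valve. In particular, it remains open whether the density in Corollary 1 is always continuous for small $\tau$.

## Appendix A: Proof of Lemma 2

We use the following fact repeatedly. Let $P$ be idempotent, and let $Z$ lie in a space invariant under $\operatorname{ad}P$. Then $PZ(I-P)$ and $(I-P)ZP$ lie in that space, because they are eigencomponents of $Z$ for $\operatorname{ad}P$.

*Step 1: two orthogonal idempotents.* Put $\mathbf F=(I-P_k)\mathbf E_a$ and $\varphi=\ell_a(I-P_k)$. The matrix
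$$\Sigma=\varphi\mathbf F=\varphi\mathbf E_a=\ell_a\mathbf F=D_a-L_{ak}D_k^{-1}L_{ka}$$
is a Schur complement, so it is invertible by nondegeneracy. Thus $e_1=\mathbf F\Sigma^{-1}\varphi$ and $e_2=P_k$ are idempotents with $e_1e_2=e_2e_1=0$. We claim that $e_1\in\mathfrak g$.

The matrix $Q=(P_a-P_k)^2$ commutes with $P_a$, $P_k$ and $e_1$. It is invertible on the ranges of $e_1$ and $e_2$, because both Schur complements are invertible. The matrices
$$x=(I-P_k)P_aP_k,\qquad y=P_kP_a(I-P_k),\qquad z=P_a-x-y$$
lie in $\mathfrak g$. Direct multiplication gives
$$z=Qe_1+(I-Q)e_2,\quad [z,x]=(2Q-I)x,\quad [x,y]=Q(I-Q)(e_1-e_2).$$

Hence $f(Q)x\in\mathfrak g$ for every polynomial $f$, and so $f(Q)Q(I-Q)(e_1-e_2)\in\mathfrak g$. Choose $f$ to invert $Q$ on the two ranges, and add $z$. This gives $e_1\in\mathfrak g$.

Put $e_3=I-e_1-e_2$. For $r\ne s$, the spaces $\mathfrak g_{rs}=e_r\mathfrak ge_s$ lie in $\mathfrak g$, because they correspond to distinct nonzero joint eigenvalues of $\operatorname{ad}e_1$ and $\operatorname{ad}e_2$. For distinct $r,s,t$, products are brackets, so
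$$\mathfrak g_{rs}\mathfrak g_{st}\subseteq\mathfrak g_{rt}.\tag{6}$$

*Step 2: a generic element.* Let $\mathcal G_0$ be the connected Lie group with Lie algebra $\mathfrak g$. Let $\alpha\in\{\ell_1,\dots,\ell_n,\varphi\}$ and $u\in\{\mathbf E_1,\dots,\mathbf E_n,\mathbf F\}$.

By strong connectivity, $\alpha P_{j_1}\cdots P_{j_l}u$ is invertible for a suitable walk $j_1,\dots,j_l$. Since $e^{-t}e^{tP_j}\to P_j$ as $t\to\infty$, the analytic function $\det(\alpha gu)$ is not identically zero on $\mathcal G_0$. Fix $g\in\mathcal G_0$ for which all the matrices $\alpha g^{\pm1}u$ are invertible.

Then $e_1gP_ag^{-1}e_2$ has the form required of $Y_0$. Likewise, $Y_0'=e_2gP_ag^{-1}e_1\in\mathfrak g_{21}$ has rank $d$.

Now let $Y_0$ be any matrix as in the statement. It lies in $\mathfrak g_{12}$ and has square zero, and its $\mathcal G_0$-conjugates span $\mathfrak h$. Right multiplication by $Y_0$ is injective on $\mathfrak g_{31}$, and right multiplication by $Y_0'$ is injective on $\mathfrak g_{32}$. By (6) and a dimension count,
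$$\mathfrak g_{32}=\mathfrak g_{31}Y_0=[\mathfrak g_{31},Y_0]\subseteq\mathfrak h,\qquad \mathfrak g_{31}=\mathfrak g_{32}Y_0'.\tag{7}$$

*Step 3: an associative subalgebra $\mathcal S\subseteq\mathcal B$ with $Y_0\in\mathcal S$ and $[\mathfrak g,\mathcal S]\subseteq\mathcal S$ equals $\mathcal B$.* The matrix $Z=gY_0g^{-1}$ lies in $\mathcal S$. For each $i$, so do
$$y=P_iZ(I-P_i),\qquad y'=(I-P_i)ZP_i,\qquad A_iy=[A_i,y].$$
Since $Z^2=0$, we have $yy'=-(P_iZP_i)^2$. This is invertible on the range of $P_i$ by the choice of $g$. Thus $P_i=yy'f(yy')$ for some polynomial $f$, and
$$A_i=(A_iy)\,y'f(yy')\in\mathcal S .$$

*Step 4: three applications of Step 3.* First, the associative algebra generated by $\mathfrak h$ is $\mathcal B$. Hence $\mathcal V\mathfrak h=\mathcal V\mathcal B$, which equals $\mathcal V$ because $A_i=A_iP_i$. Second, $\mathcal BP_k\mathcal B=\mathcal B$.

Third, consider the algebra $\mathcal S$ generated by all $\mathfrak g_{rs}$ with $r\ne s$. It contains the off-diagonal parts of all elements of $\mathfrak g$, and brackets with the diagonal parts preserve each $\mathfrak g_{rs}$. So $\mathcal S=\mathcal B$.

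For $r,r'\in\{1,2\}$ we have $\mathfrak g_{3r}\mathfrak g_{r3}\mathfrak g_{3r'}\subseteq\mathfrak g_{3r'}$. When $r\ne r'$ this follows from (6). When $r=r'$, first factor the last space by (7). Together with (6), this shortens every product that starts at index $3$ and ends at index $2$. Therefore $e_3\mathcal Be_2=\mathfrak g_{32}\subseteq\mathfrak h$.

Finally, $J\mathcal V\subseteq\mathcal B$ and $e_3J=J$, so $J\mathcal VP_k\subseteq\mathfrak h$. Since $[Jv,A_i]=JvA_i$, it follows that
$$\mathfrak h\supseteq J\Pi\mathcal BP_k\mathcal B=J\mathcal V.\qquad∎$$

## Appendix B: Proof of Lemma 3

Put $\Lambda_i=\log U_i=O(\tau)$, and let $\mathbb K$ be the field of real meromorphic germs at $\tau=0$. A *bracket* will mean a right-nested Lie bracket.

The matrix $A_i$ is diagonalizable with real eigenvalues. For distinct ordered pairs of eigenvalues $\alpha\ne\alpha'$, the germs $\log(1-\tau\alpha)-\log(1-\tau\alpha')$ are distinct and nonzero. Lagrange interpolation therefore gives, for every $s\ge1$,
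$$\operatorname{ad}A_i^s=f_{i,s}(\operatorname{ad}\Lambda_i),\qquad f_{i,s}\in\mathbb K[z],\quad f_{i,s}(0)=0.\tag{8}$$

Let $\mathfrak G^r$ be the $\mathbb K$-span of the brackets of length at least $r$ in the $\Lambda_i$. This is a lower central series, so it is constant from some $r_1\ge2$ on. By (8), $\mathfrak G^r$ contains the $r$th term of the lower central series of $\mathfrak g$ when $r\ge2$. That term contains $\mathfrak h$, because $Y_0=[Y_0,P_k]$.

Each bracket of length $r_1$ is a $\mathbb K$-combination of longer brackets, with coefficients $O(\tau^{-b_0})$ for some integer $b_0$. Substituting in the innermost positions shows that the same holds, with the same $b_0$, for every length $r\ge r_1$.

Put $r_0=\max(r_1,5b_0)$ and $\lambda=\lfloor\tau^{-1/5}\rfloor$. Choose $b\ge1$ so that a basis of $\mathfrak h$ is expressed by brackets of length at least $r_0$, with coefficients $O(\tau^{-b})$.

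We may assume $N\ge r_0$. We claim that, for $r_0\le r\le2N$, there is a word $w_r$ of length $O(\lambda)$ with
$$Y-\log w_r=y_r+O\big((\lambda\tau)^{2N}\big).$$
Here $y_r$ is a combination of brackets of bounded lengths $s\ge r$, and a bracket of length $s$ has coefficient $O(\lambda^s)$.

For $r=r_0$, take the empty word. Given $w_r$, round the coefficients of the brackets of length $r$ in $y_r$ to integers. By expansion in base $\lambda$, each such integer is a sum of $r$ products $m_1\cdots m_r$ of integers $m_j=O(\lambda)$.

Treat the $\Lambda_i$ as formal noncommuting variables. The nested group commutator of $U_{j_1}^{m_1},\dots,U_{j_r}^{m_r}$ equals
$$I+m_1\cdots m_r\,[\Lambda_{j_1},[\dots,\Lambda_{j_r}]]+\text{terms of higher degree}.$$
A product $w'$ of such commutators, of length $O(\lambda)$, thus has the rounded combination as its term of degree $r$. Put $w_{r+1}=w_rw'$.

By the Baker–Campbell–Hausdorff formula, $\log w_{r+1}-\log w_r$ is a Lie series that begins with this combination. Its terms of degree $s$ have coefficients of total size at most $(K\lambda)^s$. So the terms of degree above $2N$ contribute $O((\lambda\tau)^{2N})$.

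What remains in length $r$ are rounding errors of size at most $1$. Rewrite those brackets as longer ones, with coefficients $O(\tau^{-b_0})=O(\lambda^r)$. This proves the claim for $r+1$.

At $r=2N$ we obtain $Y-\log w_{2N}=O(\tau^{8N/5})$, with a word of length $O(\tau^{-1/5})$. The lemma follows. ∎

## Appendix C: Proof of Lemma 9

*Step 1: exact words.* If $ZY=0$ and $I+Y$, $I+Z$ are invertible, then
$$(I+Z)^{-1}(I+Y)(I+Z)(I+Y)^{-1}=I+YZ,\qquad YZ=[Y,Z].\tag{9}$$

Use the notation of Definition 3 and put $p=c_{s-1}$. No $c_j$ listens to $a$. By repeated use of (9), $I+Y$ is a word of bounded length, where
$$Y=(-\tau)^sA_aA_{c_1}\cdots A_p=\mathbf E_aR\,\ell_p\in\mathfrak g$$
and $R$ is invertible.

If $a\to k$, put $B_0=\tau^2A_aA_k$. Otherwise put $B_0=\tau^2YA_mA_k$. In both cases (9) shows that $I+B_0$ is a word of bounded length, and
$$B_0=\mathbf E_aS\ell_k\in\mathfrak g\quad\text{with $S$ invertible.}$$
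Since $L_{ka}=0$, Lemma 2 applies with $Y_0=B_0$. Let $\mathfrak h$ be the corresponding ideal.

Put $Y'=U_mYU_m^{-1}$. Then $Y^2=Y'^2=0$, $\ell_kY=\ell_kY'=0$ and $YB_0=0$. Define
$$B_{2l+1}=Y'B_{2l},\qquad B_{2l+2}=YB_{2l+1},$$
and let $\mathcal N$ be the span of the $B_j$. All products within $\mathcal N$ vanish, so $I+\mathcal N$ is an abelian group. Conjugation by $(I+Y)^h$ acts on it by $B\mapsto B+hYB$, and similarly for $Y'$.

*Step 2: the first large index.* Fix $0<\delta_0<1$. Let $\|f\|=1$ and $\delta(f)\le\delta_0$. Write $\mathrm e(y)$ for the exponential character of period one. Let $\sigma$ be the spectral measure of $f$ on the dual space of $\mathcal N$, so that
$$\langle\pi(I+B)f,f\rangle=\int\mathrm e(\chi(B))\,d\sigma(\chi).$$

The image of $\sigma$ under $\chi\mapsto\chi^h$, where $\chi^h(B)=\chi(B+hYB)$, is the spectral measure of $\pi(I+Y)^{-h}f$. For $0\le h\le23$, it is therefore within $K\delta_0$ of $\sigma$ in total variation.

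Put $\chi_j=2^j\chi(B_j)$, and call the index $j$ *large* if $\|\chi_j\|_{\mathbb T}>2^{-j}/100$. Let $\mathcal E$ be the set of $\chi$ that have a large index. Split it into $\mathcal E_0$, $\mathcal E_{\rm odd}$ and $\mathcal E_{\rm even}$, according to whether the first large index is zero, odd, or even and positive. Since $I+B_0$ moves $f$ by at most $K\delta_0$, we have $\sigma(\mathcal E_0)\le K\delta_0^2$.

The map $\chi\mapsto\chi^h$ fixes all even coordinates. Suppose that $\chi^h\in\mathcal E_{\rm even}$. Its first large index $j$ is then the first large even index of $\chi$. In particular $\chi\in\mathcal E$, and $j$ does not depend on $h$. With $\theta=\chi_j/2$ and $\eta=2^{1-j}/100$, we have
$$\|\chi_{j-1}+h\theta\|_{\mathbb T}\le\eta,\qquad \|2\theta\|_{\mathbb T}>\eta/2 .\tag{10}$$

At most $8$ values of $h\in\{0,\dots,23\}$ satisfy (10):

- If $\|2\theta\|_{\mathbb T}>4\eta$, then also $\|\theta\|_{\mathbb T}>2\eta$. Two solutions then differ by at least $3$.
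- Otherwise, consider two solutions that differ by $2l$, with $1\le l\le11$. Since $44\eta<1/2$, we have $l\|2\theta\|_{\mathbb T}=\|2l\theta\|_{\mathbb T}\le2\eta$, so $l\le3$. There are thus at most $4$ solutions of each parity.

Averaging over $h$ gives
$$\sigma(\mathcal E_{\rm even})\le\tfrac13\sigma(\mathcal E)+K\delta_0 .$$
The same argument with $Y'$, which fixes the odd coordinates, gives the same bound for $\mathcal E_{\rm odd}$. Adding the three estimates, we conclude that
$$\sigma(\mathcal E)\le K\delta_0.\tag{11}$$

*Step 3: characters with no large index.* We have $B_{2l}=\mathbf E_a\Theta^lS\ell_k$, where
$$\Theta=-\tau^2R\,L_{pm}L_{ma}\,R\,L_{pm}(I-\tau D_m)^{-1}L_{ma}.$$
For small $\tau$, the matrix $4\Theta$ is invertible and has norm less than $1$.

Put $z_l=(\chi_{2l},\chi_{2l+2},\dots,\chi_{2l+2d-2})$. By the Cayley–Hamilton theorem, $z_{l+1}=\mathsf Cz_l$, where $\mathsf C$ is the invertible companion matrix of $4\Theta$. Moreover $z_l\to0$.

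Let $\chi\notin\mathcal E$, and let $l$ be the first index with $|z_l|_\infty\le1/2$. No index is large, so in fact $|z_l|_\infty\le4^{-l}$. If $l\ge1$, then
$$\tfrac12<|z_{l-1}|_\infty\le\|\mathsf C^{-1}\|_\infty\,4^{-l}.$$
This bounds $l$ in terms of $\tau$, and hence $|\chi(B_0)|\le K_\tau$. Together with (11), it gives
$$\|\pi(I+tB_0)f-f\|\le K\sqrt{\delta_0}\qquad\text{for }|t|\le t_0,\tag{12}$$
where $t_0>0$ depends on $\tau$ and $\delta_0$ but not on $f$.

*Step 4: translations.* Consider the spans of the conjugates $wB_0w^{-1}$ over words of length at most $l$. They lie in $\mathfrak h$ and stop growing by $l=(nd)^2$. The final span is invariant under each $\operatorname{Ad}U_i$.

The operator $\operatorname{ad}\Lambda_i$ is diagonalizable with real eigenvalues, so it is a polynomial in $\operatorname{Ad}U_i$. By (8), for small $\tau$ the final span is an ideal of $\mathfrak g$. It therefore equals $\mathfrak h$.

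Choose a basis $Z_j$ of $\mathfrak h$ among these conjugates. By (12), each $e^{tZ_j}$ with $|t|\le t_0$ moves $f$ by at most $K\sqrt{\delta_0}$. By the inverse function theorem, the products $\prod_je^{t_jZ_j}$ with $|t_j|\le t_0$ cover the exponential of a neighborhood of $0$ in $\mathfrak h$. Since $J\mathcal V\subseteq\mathfrak h$, there is $\varrho>0$, independent of $f$, such that
$$\|\pi(I+Jv)f-f\|\le K\sqrt{\delta_0}\qquad\text{for }|v|\le\varrho .$$

The constant $K$ depends on neither $\tau$ nor $\delta_0$. Fix $\delta_0$ so that $K\sqrt{\delta_0}<1$. By Lemma 4(b), $\hat f$ cannot vanish on $\{|\xi|<R_\tau\}$ when $R_\tau$ is a large enough multiple of $1/\varrho$. ∎
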